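# Generic well-posedness of l-set optimization problems under variable order structure: sharp aperture thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong solutions of the l-set minimization and maximization problems under variable order structure are considered on a complete metric space. The objective is bounded in a Banach space, the data are semi-continuous and the cones are uniformly solid. It is asked whether most approximately solvable perturbations of such a problem are well-posed. This is shown to be true when the cones include no uniformly opposed sequence, in particular in finite dimensional image spaces. For a given family of cones the condition is also necessary, for maximization in every Banach space and for minimization in superreflexive spaces. Finally, sharp thresholds are found for the aperture of the cones, that is, the diameter of their sets of unit vectors. The threshold is $1$ (an angle of $60^\circ$) in every infinite dimensional Hilbert space, and $2/3$ for the class of all Banach spaces. Up to the threshold a generic problem is well-posed with at most two solutions. Above it, ill-posedness can survive all small perturbations.

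*Keywords:* Generic well-posedness, l-set optimization, variable order structure, aperture of a cone

## 1 Introduction

The set optimization criterion of Kuroiwa [1] compares the values of a set-valued mapping as whole sets. Its well-posedness under a constant cone was studied in [2, 3, 4]. Qu-Cheng [5] let the cone depend on the decision variable and considered strong solutions, which are at least as good as every competitor with respect to their own cone. They characterized well-posedness by the Kuratowski measure and by gap functions, and gave sufficient conditions based on compactness, or on convexity and uniqueness.

In scalar optimization such conditions are not needed if small perturbations are allowed: most perturbed problems are well-posed, see Čoban-Kenderov-Revalski [6] and Deville-Godefroy-Zizler [7]. Results of this kind are known for vector problems with a constant cone [8, 9], for a class of equilibrium problems [10] and for supinf problems [11]. Under variable domination structures there are Ekeland-type principles for efficient and nondominated solutions [12, 13]. We know of no genericity result for the problems of [5].

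These problems have a special feature. Under a constant cone, slightly improving the value at one strong solution eliminates all the others. Under a variable cone, another solution may be judged in a nearly opposite direction and survive. So we ask: *for which order structures are the problems of [5] generically well-posed?*

Throughout, $(X,d)$ is a nonempty complete metric space and $Y$ is a real Banach space with closed unit ball $B$. An *ordering cone* is a proper closed convex cone $K\subset Y$ with nonempty interior. Its dual cone is $K^*=\{\ell\in Y^*:\ell\ge0\text{ on }K\}$, and its *aperture* is
$$\Theta(K)=\sup\{\|u-v\|:\ u,v\in K,\ \|u\|=\|v\|=1\}.$$
In a Hilbert space $\Theta(K)=2\sin(\alpha/2)$, where $\alpha$ is the maximal angle of $K$ (see [14]).

Write $A\le^l_K A'$ if $A'\subset\mathrm{cl}(A+K)$. Let $f:X\to2^Y$ have nonempty values, let each $C(x)$ be an ordering cone, and let $e(x)\in-\mathrm{int}\,C(x)$. The problems are
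$$(lP)\ \begin{cases}l-\mathrm{Minimize}_C\,f(x)\\ \text{subject to }x\in X,\end{cases}\qquad (lQ)\ \begin{cases}l-\mathrm{Maximize}_C\,f(x)\\ \text{subject to }x\in X.\end{cases}$$
Their sets of $\varepsilon$-solutions, $\varepsilon\ge0$, are
$$\mathcal F^l(\varepsilon)=\{x:\ f(x)+\varepsilon e(x)\le^l_{C(x)}f(y),\ \forall y\in X\},$$
$$\mathcal G^l(\varepsilon)=\{x:\ f(y)\le^l_{C(x)}f(x)-\varepsilon e(x),\ \forall y\in X\}.$$
A *solution* is a $0$-solution. A problem is *well-posed* if it has a solution and every sequence of $\varepsilon_n$-solutions with $\varepsilon_n\to0$ has a subsequence converging to a solution. The closure in $\le^l_K$ does not appear in [5]. It changes nothing when the sets $f(y)+C(x)$ are closed, as in assumption (B) there.

We assume that $f$ is bounded, the data are semi-continuous and the cones are uniformly solid; see (h1)-(h3) below. The objective is perturbed by $g(x)e(x)$ with $g$ bounded and continuous. Since strong solutions often fail to exist, genericity refers to the uniform closure of the set of those $g$ which give a solvable problem. The main results are the following.

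* Generic well-posedness holds unless the cones include a *uniformly opposed* sequence (Theorem 7). For a given family of cones this criterion is exact for (lQ), and it is exact for (lP) when $Y$ is superreflexive (Theorem 13). It is not exact for (lP) in $\ell_1$ (Example 14).
* For noncompact $X$, no further condition on the cones is needed if and only if $\dim Y<\infty$ (Theorem 15).
* Aperture at most $1$ suffices in Hilbert spaces, and aperture at most $2/3$ suffices in all Banach spaces. In both cases there are generically at most two solutions. For noncompact $X$, the first constant is sharp in every infinite dimensional Hilbert space and the second is sharp in $\ell_\infty$ (Theorems 16 and 17).
* The drop to $2/3$ is a set-valued effect. For single-valued problems, and for (lQ) with compact values, aperture at most $1$ suffices in every Banach space (Theorem 18).

The geometry involved is related to point sets with restricted angles [15] and to infinite antipodal sets in Banach spaces [16]. The Baire scheme is that of [6, 7], with finite covers in place of diameters as in [17]. The new step is to extract opposed cones from a failure of density.

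Section 2 contains the assumptions and three lemmas. The genericity theorem is proved in Section 3 and its converses in Section 4. The thresholds are determined in Section 5.

## 2 Preliminaries

A problem (lP) or (lQ) is called *admissible* if the following hold.

(h1) $f(X)$ is bounded. For each $x\in X$ and $\eta>0$, all $y$ near $x$ satisfy $f(y)\subset f(x)+\eta B$ in the case of (lP), and $f(x)\subset f(y)+\eta B$ in the case of (lQ).

(h2) $e$ is continuous, $\|e(x)\|\le1$, and for some $r\in(0,1]$ we have $-e(x)+rB\subset C(x)$ for all $x\in X$.

(h3) For each $x\in X$ and $\eta>0$, all $y$ near $x$ satisfy $C(y)\cap B\subset C(x)+\eta B$.

The continuity requirements follow from (a1)-(a3) of [5] for (lP), and from (a2)-(a4) of [5] for (lQ). The bounds on $f$ and $e$ and the uniform radius $r$ are additional.

To treat both problems at once, put

* for (lP): $h=f$, and $A\preceq_KA'$ if $A'\subset\mathrm{cl}(A+K)$;
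* for (lQ): $h=-f$, and $A\preceq_KA'$ if $A\subset\mathrm{cl}(A'-K)$.

Both relations are preorders, and both reduce to $a'-a\in K$ for singletons. If $A\preceq_KA'$ and $w'-w\in K$, then $A+w\preceq_KA'+w'$. Hence (h2) gives
$$A\preceq_{C(x)}A',\ \ \|w-w'\|\le rt\ \Longrightarrow\ A+te(x)+w\preceq_{C(x)}A'+w'.\tag{1}$$

Let $C_b(X)$ be the space of bounded continuous real functions with the supremum norm. For $g\in C_b(X)$ put $h_g(x)=h(x)+g(x)e(x)$. The *$g$-perturbed problem* has the objective $f+ge$ for (lP) and $f-ge$ for (lQ). It is admissible if the original problem is, and its set of $\varepsilon$-solutions is
$$S_g(\varepsilon)=\{x\in X:\ h_g(x)+\varepsilon e(x)\preceq_{C(x)}h_g(y),\ \forall y\in X\}.$$
The approximately solvable perturbations form the set
$$\Sigma=\{g\in C_b(X):\ S_g(\varepsilon)\ne\emptyset,\ \forall\varepsilon>0\}.$$

**Definition 1.** *An admissible problem is said to be*

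*(i)* generically well-posed, *if the $g$-perturbed problem is well-posed for all $g$ in a dense $G_\delta$ subset of $\Sigma$;*

*(ii)* stably ill-posed, *if every $g$ in some neighborhood of $0$ in $C_b(X)$ belongs to $\Sigma$ and gives a problem which is not well-posed.*

Clearly (ii) excludes (i). In Lemmas 2, 3 and 6 the problem is admissible.

**Lemma 2.** *(i) If $\varepsilon'\ge\varepsilon+2\|g-g'\|/r$, then $S_g(\varepsilon)\subset S_{g'}(\varepsilon')$. In particular, $\Sigma$ is closed.*

*(ii) If $x_n\in S_g(\varepsilon_n)$, $\varepsilon_n\to0$ and $x_n\to x$, then $x\in S_g(0)$.*

**Proof:** (i) Apply (1) with $t=\varepsilon'-\varepsilon$, $w=(g'-g)(x)e(x)$ and $w'=(g'-g)(y)e(y)$.

(ii) Fix $y\in X$. For (lP), each $b\in h_g(y)$ can be written as $a_n+c_n+o(1)$ with $a_n\in h_g(x_n)$ and $c_n\in C(x_n)$. The $c_n$ are bounded, so $\mathrm{dist}(c_n,C(x))\to0$ by (h3). Also $\mathrm{dist}(a_n,h_g(x))\to0$ by (h1). Thus $b\in\mathrm{cl}(h_g(x)+C(x))$.

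For (lQ), each $a\in h_g(x)$ is a limit of points of $h_g(x_n)$. So $a=b_n-c_n+o(1)$ with $b_n\in h_g(y)$ and bounded $c_n\in C(x_n)$. By (h3), $a\in\mathrm{cl}(h_g(y)-C(x))$. □

The next lemma adapts a familiar scalar device (compare Lemma 1.1 in [11]) to variable cones and directions.

**Lemma 3.** *Let $x_0\in S_g(\varepsilon)$, $0<\varepsilon\le\delta$ and $\rho>0$. There is a continuous $p:X\to[0,\delta]$ such that $p(x_0)=\delta$, $p(y)=0$ for $d(y,x_0)\ge\rho$, and $x_0\in S_{g+p}(0)$.*

**Proof:** Write $e_0=e(x_0)$ and $K=C(x_0)$. Let $\omega(y)$ be the least $\lambda\ge0$ with $h_g(x_0)+\lambda e_0\preceq_Kh_g(y)$. It exists because $\preceq_K$ is defined by a closure, and $\omega\le\varepsilon$. Since $\eta B\subset(\eta/r)e_0+K$, (h1) gives $\omega(y)\to0=\omega(x_0)$ as $y\to x_0$. Hence
$$\beta(t)=\sup\{\omega(y)+\delta\|e(y)-e_0\|/r:\ d(y,x_0)\le t\}$$
is bounded, nondecreasing, and tends to $0$ as $t\downarrow0$. Put $\mu(0)=0$ and $\mu(t)=\delta t/\rho+t^{-1}\int_t^{2t}\beta$ for $t>0$. Then $\mu$ is continuous and $\mu\ge\beta$. Define
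$$p(y)=\max\{0,\ \delta-\mu(d(y,x_0))\}.$$

It remains to check that $h_g(x_0)+\delta e_0\preceq_Kh_g(y)+p(y)e(y)$. If $p(y)=0$, this follows from $\delta\ge\varepsilon$. Otherwise
$$t:=\delta-p(y)-\omega(y)\ge\delta\|e(y)-e_0\|/r,$$
and we apply (1) to $h_g(x_0)+\omega(y)e_0\preceq_Kh_g(y)$ with $w=p(y)e_0$ and $w'=p(y)e(y)$. □

Thus $\Sigma$ is exactly the closure of $\{g:S_g(0)\neq\emptyset\}$. It is nonempty, since every point is an $\varepsilon$-solution for large $\varepsilon$.

**Definition 4.** *Ordering cones $K,L$ are* $s$-opposed, *where $s>0$, if $v+sB\subset K\cap(-L)$ for some $v\in B$. They are* opposed *if this holds for some $s$. An infinite sequence of ordering cones is* uniformly opposed *if its terms are pairwise $s$-opposed for one $s>0$.*

No ordering cone is opposed to itself. If $\ell\in K^*$ and $\ell'\in L^*$ have norm one and $v$ is as above, then $\ell(v)\ge s$ and $\ell'(v)\le-s$. So
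$$\|\ell-\ell'\|\ge2s.\tag{2}$$

The following lemma uses the averaging argument behind Rådström's cancellation law [18].

**Lemma 5.** *Let $A,A'\subset MB$ be nonempty, $K,L$ ordering cones and $w\in Y$. Suppose $A\preceq_KA'$ and $A'\preceq_LA+w$. For each $\eta>0$ there are $c\in K$ and $c'\in L$ with*
$$\|c+c'-w\|\le\eta,\qquad\|c'\|\le2M+\|w\|+\eta.$$

**Proof:** Let $\approx$ denote equality up to $\eta/3$ in norm. Starting from any $a_0\in A$, choose successively $b_j\in A'$, $a_{j+1}\in A$, $c_j\in K$ and $c_j'\in L$ such that
$$a_j+w\approx b_j+c_j',\quad b_j\approx a_{j+1}+c_j\qquad\text{for (lP)},$$
$$a_j\approx b_j-c_j,\quad b_j\approx a_{j+1}+w-c_j'\qquad\text{for (lQ)}.$$
Then $\|c_j'\|\le2M+\|w\|+\eta$. Moreover $c_j+c_j'-w$ is within $2\eta/3$ of $a_j-a_{j+1}$ for (lP), and of $a_{j+1}-a_j$ for (lQ). Take for $c,c'$ the averages over $0\le j<J$, where $2M/J\le\eta/3$. □

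## 3 Generic well-posedness of (lP) and (lQ)

Let $k\in\mathbb N$ and $N\in\mathbb N\cup\{\infty\}$. Denote by $U_{k,N}$ the set of $g\in\Sigma$ such that, for some $\varepsilon>0$, $S_g(\varepsilon)$ is covered by a finite family of at most $N$ open balls of radius $1/k$. By Lemma 2 (i), $U_{k,N}$ is open in $\Sigma$.

**Lemma 6.** *Suppose that $U_{k,N}$ is not dense in $\Sigma$. Then there are $g_0\in\Sigma$, $\delta>0$ and points $x_1,\dots,x_{N+1}$ (an infinite sequence if $N=\infty$) with the following properties, where $\eta=r\delta/5$, $A_m=h_{g_0}(x_m)$, $e_m=e(x_m)$ and $K_m=C(x_m)$.*

*(i) For $i<m$,*
$$A_i+\eta e_i\preceq_{K_i}A_m,\qquad A_m+\eta e_m\preceq_{K_m}A_i+\delta e_i.\tag{3}$$

*(ii) The cones $K_m$ are pairwise $s$-opposed for one $s>0$.*

**Proof:** (i) Take $g_0\in\Sigma$ and $\delta>0$ such that no $g\in U_{k,N}$ has $\|g-g_0\|\le\delta$. Suppose that $x_1,\dots,x_{m-1}$ and $g_{m-1}\in\Sigma$ are constructed, with $m-1\le N$ and $\|g_{m-1}-g_0\|\le\delta$. As $g_{m-1}\notin U_{k,N}$, there is $x_m\in S_{g_{m-1}}(\eta)$ with $d(x_m,x_i)\ge1/k$ for all $i<m$.

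Apply Lemma 3 to $g_{m-1}$ at $x_m$, with $\rho=1/(2k)$, to get $p_m$. Put $g_m=g_{m-1}+p_m$. Then $g_m\in\Sigma$. The functions $p_1,\dots,p_m$ vanish outside pairwise disjoint balls, so still $\|g_m-g_0\|\le\delta$ and the construction continues. Notice that $\delta$ is the same at every step.

For $i<m$, the mapping $h_{g_{i-1}}$ takes the values $A_i,A_m$ at $x_i,x_m$, while $h_{g_{m-1}}$ takes the values $A_i+\delta e_i,\,A_m$ there. So (3) follows from $x_i\in S_{g_{i-1}}(\eta)$ and $x_m\in S_{g_{m-1}}(\eta)$.

(ii) Choose $M$ with $h_{g_0}(X)+\delta B\subset MB$. For $i<m$, apply Lemma 5 to
$$A=A_i+\eta e_i,\qquad A'=A_m,\qquad w=(\delta-\eta)e_i-\eta e_m.$$
This gives $c\in K_i$ and $c'\in K_m$. Put $v=\eta e_m-c'$. Then $\|v\|\le R:=2M+\delta+2\eta$, and $-v+r\eta B\subset K_m$ by (h2). Also $\|v-(c-\delta e_i)\|\le4\eta$, whence
$$v+\eta B\subset c+\delta(-e_i+rB)\subset K_i.$$
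So $K_i$ and $K_m$ are $(r\eta/R)$-opposed. □

**Theorem 7.** *Let (lP) or (lQ) be admissible.*

*(i) If $\{C(x):x\in X\}$ contains no uniformly opposed sequence, then the problem is generically well-posed.*

*(ii) If it contains no $N+1$ pairwise opposed cones, where $N\in\mathbb N$, then for all $g$ in a dense $G_\delta$ subset of $\Sigma$ the $g$-perturbed problem is well-posed and has at most $N$ solutions.*

**Proof:** In (i) put $N=\infty$. By Lemma 6, every $U_{k,N}$ is dense in the complete space $\Sigma$. Hence $\bigcap_kU_{k,N}$ is a dense $G_\delta$. Let $g$ belong to it.

Let $x_n\in S_g(\varepsilon_n)$ with $\varepsilon_n\to0$. Such sequences exist because $g\in\Sigma$. For each $k$, all but finitely many $x_n$ lie in a finite union of balls of radius $1/k$. So the sequence is totally bounded and has a convergent subsequence. The limit is a solution by Lemma 2 (ii).

If $N$ is finite, $S_g(0)$ is covered by $N$ arbitrarily small balls and so has at most $N$ points. □

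For a constant cone, (ii) with $N=1$ gives generic uniqueness, as in the scalar theory.

**Corollary 8.** *If $\dim Y<\infty$, every admissible (lP) or (lQ) is generically well-posed.*

**Proof:** The dual of each ordering cone contains a unit functional. By (2), a uniformly opposed sequence would give an infinite separated subset of the compact unit sphere of $Y^*$. □

The boundedness of $f(X)$ cannot be dropped.

**Example 9.** Let $X=\mathbb N$, $Y=\mathbb R^2$, $t_n=2^n$, $f(n)=\{(t_n,t_n^2)\}$ and $C(n)=\{(a,b):b\ge2t_na\}$. Let $e(n)$ be the outer unit normal of $C(n)$. For $m\ne n$, the point $f(m)-f(n)$ lies in $C(n)$ at distance
$$(t_m-t_n)^2/\sqrt{1+4t_n^2}>1/5$$
from the boundary. So for $\|g\|\le1/10$ every $n$ solves the $g$-perturbed (lP), which is therefore not well-posed.

## 4 The relations between generic well-posedness and opposed cones

All our admissible ill-posed problems come from the following configurations.

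**Definition 10.** *A* stable system *for (lP) or (lQ) consists of uniformly bounded nonempty convex sets $A_n$, ordering cones $K_n$ and unit vectors $e_n$ $(n\ge0)$ such that, for some $s>0$,*
$$-e_n+sB\subset K_n,\qquad A_n+w\preceq_{K_n}A_m\quad(m\ne n,\ \|w\|\le s).\tag{4}$$

**Lemma 11.** *Let a stable system be given.*

*(i) The data $X=\mathbb N$, $h(n)=A_n$, $C(n)=K_n$, $e(n)=e_n$ define a stably ill-posed admissible problem.*

*(ii) On every noncompact complete metric space there is a stably ill-posed admissible problem, each of whose cones is some $K_n$ or has aperture at most $2/3$. It is single-valued if all $A_n$ are singletons.*

**Proof:** We may assume $s\le1/6$.

(i) By (4), every $n$ is a solution whenever $\|g\|\le s/2$.

(ii) For a unit vector $u$ let $L(u)=\mathbb R_+(-u+sB)$. This is an ordering cone whose unit vectors lie within $2s$ of $-u$, so $\Theta(L(u))\le2/3$. Moreover
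$$L(e_n)\subset K_n,\qquad L(u')\cap B\subset L(u)+2\|u-u'\|B.\tag{5}$$
By (i) and Corollary 8, $Y$ is infinite dimensional. So there are continuous paths $\gamma_n:[1,2]\to Y$ of unit vectors from $e_n$ to $e_0$.

Since $X$ is not totally bounded, there are $\rho>0$ and points $x_1,x_2,\dots$ at mutual distances at least $5\rho$. With $t=t_n(x)=d(x,x_n)/\rho$, define the data as follows.

| Region | $h(x)$ | $e(x)$ | $C(x)$ |
|---|---|---|---|
| $t\le1$ | $A_n-\frac{st}2e_n$ | $e_n$ | $K_n$ |
| $1<t\le2$ | $(2-t)(A_n-\frac s2e_n)+(t-1)A_0$ | $\gamma_n(t)$ | $L(\gamma_n(t))$ |
| all other $x$ | $A_0$ | $e_0$ | $L(e_0)$ |

The mapping $h$ is bounded and Hausdorff continuous, (h2) holds with $r=s$, and (h3) follows from (5).

Fix $m\ge1$ and put $V_m=\{x:t_m(x)\le1\}$. Let $\|w\|\le s^2/2$. By (4), the relation $A_m+w\preceq_{K_m}A$ holds for $A=A_0$, for $A=A_m-\frac s2e_m$, and for $A=A_n-\frac{st}2e_n$ with $n\ne m$ and $0\le t\le1$. It passes to convex combinations of these sets, since $A_m$ and $K_m$ are convex. Hence
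$$A_m+w\preceq_{K_m}h(y)\qquad(y\notin V_m,\ \|w\|\le s^2/2).\tag{6}$$

Now let $\|g\|\le s^2/4$. On $V_m$ we have $h_g=A_m+\varphi e_m$ with $\varphi=g-st_m/2$. The number $\lambda=\sup_{V_m}\varphi$ satisfies $|\lambda|\le\|g\|$. Then $A_m+\lambda e_m\preceq_{K_m}h_g(y)$ for all $y\in X$: on $V_m$ by the choice of $\lambda$, and elsewhere by (6). So any $y_m\in V_m$ with $\varphi(y_m)\ge\lambda-1/m$ lies in $S_g(1/m)$. Thus $g\in\Sigma$, and the sequence $\{y_m\}$ has no convergent subsequence. □

**Lemma 12.** *A uniformly opposed sequence $\{K_n\}_{n\ge0}$ is the sequence of cones of a stable system for (lQ). If $Y$ is superreflexive, the same holds for (lP).*

**Proof:** For $n\ne m$ take $v_{nm}\in B$ with $v_{nm}+sB\subset K_n\cap(-K_m)$. The vectors $e_n=-v_{n,n+1}/\|v_{n,n+1}\|$ satisfy the first part of (4).

For (lQ) let $A_n=(-K_n)\cap B$. If $a\in A_n$ and $\|w\|\le s$, then
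$$a+w=v_{nm}-(v_{nm}-w-a)\in A_m-K_n.$$

For (lP) we use the theorem of Enflo [19]: a superreflexive space has an equivalent norm whose dual norm is uniformly convex. Renorming only changes the constants in Definitions 4 and 10 and the scaling of $e_n$, so assume that $Y^*$ is uniformly convex. Let $D_n$ be the set of unit functionals in $K_n^*$. By (2), there is $\tau>0$ with $\|\ell+\ell'\|\le2-\tau$ for $\ell\in D_n$, $\ell'\in D_m$ and $n\ne m$. Put
$$A_n=\overline{\mathrm{conv}}\,\{y\in B:\ \ell(y)=-1\text{ for some }\ell\in D_n\}.$$

Let $\ell\in D_n$. By reflexivity, $\inf\ell(A_n)=-1$. If $y\in B$ and $\ell'(y)=-1$ for some $\ell'\in D_m$, then $\ell(y)=(\ell+\ell')(y)+1\ge\tau-1$. So $\ell\ge\tau-1$ on $A_m$.

Let $b\in A_m$ and $\|w\|\le\tau$. If $b-w\notin\mathrm{cl}(A_n+K_n)$, separation gives $\ell\in D_n$ with $\ell(b-w)<-1$, which is impossible. Thus (4) holds with the constant $\min\{s,\tau\}$. □

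**Theorem 13.** *For a family $\mathcal K$ of ordering cones in $Y$, consider the following assertions, where $X$ ranges over all complete metric spaces:*

*(i) $\mathcal K$ contains no uniformly opposed sequence;*

*(ii) every admissible (lQ) with cones in $\mathcal K$ is generically well-posed;*

*(iii) every admissible (lP) with cones in $\mathcal K$ is generically well-posed.*

*Then (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii). If $Y$ is superreflexive, all three are equivalent.*

**Proof:** Combine Theorem 7 (i) with Lemmas 11 (i) and 12. □

In general (iii) does not imply (ii), so minimization and maximization really differ.

**Example 14.** Let $Y=\ell_1$ with unit vectors $u_0,u_1,\dots$ and coordinate functionals $u_n^*$. For $n\ge1$ put
$$D_n=\{\ell\in\ell_\infty:\ \|\ell\|\le1,\ \ell(u_0)=\ell(u_n)=1,\ \ell(u_m)\le0\text{ for }m>n\},$$
$$P_n=\{y:\ \ell(y)\ge0,\ \forall\ell\in D_n\}.$$
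These are ordering cones. For $n<m$ we have $\frac12u_0-u_m+\frac12B\subset P_n\cap(-P_m)$. So $\mathcal K=\{P_n\}$ violates (i) and (ii).

Suppose that it violates (iii). By the proof of Theorem 7, some $U_{k,\infty}$ is not dense for some admissible (lP), and Lemma 6 applies. Its cones $K_m=P_{n_m}$ are distinct. Passing to a subsequence, which preserves (3), assume that $n_m$ increases.

The functions $\sigma_m(\ell)=\inf\ell(A_m+\delta e_m)$ are concave and uniformly bounded on the unit ball. With $s=(\delta-\eta)r$, the second relation in (3) gives
$$\sigma_i(\ell)\ge\sigma_m(\ell)+s\qquad(i<m,\ \ell\in D_{n_m}).$$
Let $I$ be the infimum of $\sigma_i(\ell)$ over all $i$ and all finitely supported $\ell\in D_{n_i}$. It is finite. Given such $i$ and $\ell$, choose $i<j<m$ with $n_j$ beyond the support of $\ell$, and put $\ell^\pm=\ell\pm(u^*_{n_j}-u^*_{n_m})$. Then $\ell^+\in D_{n_j}$ and $\ell^-\in D_{n_m}$. Hence
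$$\sigma_i(\ell)\ge\tfrac12\big(\sigma_i(\ell^+)+\sigma_i(\ell^-)\big)\ge\tfrac12\big(\sigma_j(\ell^+)+\sigma_m(\ell^-)\big)+s\ge I+s.$$
This gives $I\ge I+s$, a contradiction.

**Theorem 15.** *Let $X$ be noncompact. Every admissible (lP) on $X$ with image space $Y$ is generically well-posed if and only if $\dim Y<\infty$. The same holds for (lQ).*

**Proof:** Sufficiency is Corollary 8. If $\dim Y=\infty$, then by Mazur's theorem $Y$ contains a normalized basic sequence $\{u_n\}_{n\ge0}$. Its coefficient functionals extend to $\ell_n\in Y^*$ with $M=\sup\|\ell_n\|<\infty$. Put $A_n=\{u_n\}$, $K_n=\{y:\ell_n(y)\le0\}$ and $e_n=u_n$. Then (4) holds with $s=1/M$ for both problems, and Lemma 11 (ii) applies. □

## 5 Generic well-posedness under aperture bounds

In infinite dimensions some restriction on the cones is thus needed. We now determine how narrow they must be.

**Theorem 16.** *Let $Y$ be an infinite dimensional Hilbert space.*

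*(i) If an admissible (lP) or (lQ) has $\Theta(C(x))\le1$ for all $x$, then it is generically well-posed, generically with at most two solutions.*

*(ii) For each $\theta>1$ and each noncompact $X$, there are single-valued admissible problems (lP) and (lQ) with $\Theta(C(x))\le\theta$ for all $x$ which are stably ill-posed.*

**Proof:** (i) By Theorem 7 (ii), it suffices to exclude three pairwise opposed cones $K_1,K_2,K_3$ of aperture at most $1$. Take any unit vectors
$$a\in K_1\cap(-K_2),\qquad b\in K_2\cap(-K_3),\qquad c\in K_3\cap(-K_1).$$
Since $-a,b\in K_2$, we have $\|a+b\|\le1$, that is, $\langle a,b\rangle\le-\frac12$. The same holds for the other two pairs. So $\|a+b+c\|^2\le0$ and $a=-b-c$. But $K_1\cap(-K_2)$ has interior points, so it contains more than one unit vector $a$. This is a contradiction.

(ii) Let $\{u_n\}_{n\ge0}$ be orthonormal. Let $K_n$ be the closed convex cone generated by the balls $u_m-u_n+\tau B$, $m\ne n$. The centers make angles $\pi/3$ with each other. So any two generators make an angle at most
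$$\alpha=\pi/3+2\arcsin(\tau/\sqrt2).$$
Choose $\tau>0$ so small that $\alpha<\pi/2$ and $2\sin(\alpha/2)\le\theta$. If $a=\sum a_i$ and $b=\sum b_j$ are finite sums of positive multiples of generators, then
$$\langle a,b\rangle\ge\cos\alpha\sum_i\|a_i\|\sum_j\|b_j\|\ge\cos\alpha\,\|a\|\,\|b\|.$$
Hence $\Theta(K_n)\le\theta$. With $A_n=\{u_n\}$ and $e_n=(u_n-u_{n+1})/\sqrt2$, (4) holds for $s=\tau/\sqrt2$. Apply Lemma 11 (ii). □

In a general norm, three pairwise opposed cones yield a chain of three chords joining a unit vector to its antipode. As in the theory of the girth of spheres [20], such a chain has length at least $2$. This explains the constant $2/3$. The next theorem shows that any larger aperture already leaves room for an infinite stable system.

**Theorem 17.** *(i) Let $Y$ be any Banach space. If an admissible (lP) or (lQ) has $\Theta(C(x))\le2/3$ for all $x$, then it is generically well-posed, generically with at most two solutions.*

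*(ii) Let $Y=\ell_\infty$. For each $\theta>2/3$ and each noncompact $X$, there are admissible problems (lP) and (lQ) with $\Theta(C(x))\le\theta$ for all $x$ which are stably ill-posed.*

**Proof:** (i) Suppose that $K_1,K_2,K_3$ are pairwise opposed with aperture at most $2/3$. Fix unit vectors $a\in K_1\cap(-K_2)$ and $b\in K_2\cap(-K_3)$, and a unit functional $\ell$ with $\ell(a)=1$. From $\|a+b\|\le2/3$ we get $\ell(b)\le-1/3$.

Every unit vector $v\in K_1\cap(-K_3)$ is within $2/3$ of both $a$ and $b$, which forces $\ell(v)=1/3$. Thus $\|v\|=3\ell(v)$ on $K_1\cap(-K_3)$. At an interior point $v_0$ of this set and for small $t>0$,
$$3t=\|v_0+ta\|-\|v_0\|\le t,$$
which is absurd. Now apply Theorem 7 (ii).

(ii) Identify $\ell_\infty$ isometrically with the space of bounded antisymmetric matrices $y=(y_{kl})_{k,l\ge0}$ under the supremum norm. Fix $\kappa\in(\frac13,\frac12)$ with $2\kappa\le\theta$, and put
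$$K_n=\{y:\ \kappa y_{nl}-y_{kl}\ge0,\ \ y_{nl}-(1-2\kappa)y_{nk}\ge0,\ \ \forall k,l\ne n\}.\tag{7}$$

*The aperture.* Let $y\in K_n$ with $\|y\|=1$. Taking $k=l$ gives $y_{nl}\ge0$. By antisymmetry, $y_{kl}\in[-\kappa,\kappa]$ for $k,l\ne n$. Therefore $\sup_ly_{nl}=1$, and so $y_{nl}\in[1-2\kappa,1]$ for $l\ne n$. Both intervals have length $2\kappa$. Hence $\Theta(K_n)\le2\kappa$.

*The directions.* Let $(e_n)_{nl}=-1$ for $l\ne n$, and $(e_n)_{kl}=0$ for $k,l\ne n$. Since $\kappa>\frac13$, we have $-e_n+\frac14B\subset K_n$.

*The values.* Put
$$A_n=\{y:\ y_{nl}=-3\text{ and }|y_{kl}|\le1,\ \forall k,l\ne n\}.$$
Let $b\in A_m$ with $m\ne n$. Define $a\in A_n$ by $a_{km}=1$ and $a_{kl}=b_{kl}$ for $k,l\notin\{n,m\}$. For such $k,l$, the matrix $y=b-a$ has
$$y_{nm}=6,\qquad 2\le y_{nl}\le4,\qquad y_{km}=2,\qquad y_{ml}=-2,\qquad y_{kl}=0.$$
Thus the first expression in (7) is at least $\min\{6\kappa-2,2\kappa\}=6\kappa-2$, and the second is at least $12\kappa-4$. Both expressions are linear functionals of norm at most $2$. So $b-a+(3\kappa-1)B\subset K_n$, and we have a stable system for (lP) with $s=\min\{\frac14,3\kappa-1\}$.

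By Lemma 11 (i) and Theorem 7 (i), the $K_n$ include a uniformly opposed sequence. Lemma 12 then gives a stable system for (lQ). Apply Lemma 11 (ii) to both systems. □

The values in this example are not compact. Under the compactness assumed for (lQ) in (a4) of [5], the constant $1$ returns.

**Theorem 18.** *Let $Y$ be any Banach space. An admissible (lQ) with compact values, or a single-valued admissible (lP), is generically well-posed if $\Theta(C(x))\le1$ for all $x$. The constant $1$ cannot be increased in this statement.*

**Proof:** The last assertion is Theorem 16 (ii). A single-valued (lP) is the same as (lQ) for $-f$, so we treat (lQ). Suppose it is not generically well-posed. Then Lemma 6 applies with $N=\infty$. Put $A_m'=A_m+\delta e_m$ and $s=(\delta-\eta)r$.

The sets $A_i'-K_m$ are closed. So by (3), for $i<m$ and $b\in A_m'$ there is $a\in A_i'$ with
$$a-b+sB\subset K_m.\tag{8}$$

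*Reduction to points.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and any points $b^0_m\in A_m'$. Given $(b^j_m)_m$, choose $a^j_{im}\in A_i'$ satisfying (8) for $b=b^j_m$. By compactness, $b^{j+1}_i=\lim_{m,\mathcal U}a^j_{im}$ exists in $A_i'$. For each $i$ and $j$,
$$b^{j+1}_i-b^j_m+\tfrac s2B\subset K_m\quad\text{for }\mathcal U\text{-almost all }m.$$
Take $J\in\mathbb N$ with $\sup_i\mathrm{diam}\,A_i'\le Js/4$, and put $z_m=\frac1J\sum_{j=0}^{J-1}b^j_m$. The average of $b^1_i,\dots,b^J_i$ is within $s/4$ of $z_i$. So for each $i$,
$$z_i-z_m+\tfrac s4B\subset K_m\quad\text{for }\mathcal U\text{-almost all }m.\tag{9}$$

*An almost equilateral triangle.* The cones are proper, so (9) gives
$$D:=\lim_{i,\mathcal U}\lim_{m,\mathcal U}\|z_i-z_m\|\ge s/4.$$
Put $\tau=s/(8D)\le\frac12$, and take $\varepsilon\in(0,D)$ with $D+\varepsilon<(1+\tau)(D-\varepsilon)$. Choose successively $i<j<m$ so that the three distances between $z_i,z_j,z_m$ lie in $[D-\varepsilon,D+\varepsilon]$ and (9) holds for $(i,m)$ and $(j,m)$.

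Write $a=z_i-z_m$ and $b=z_j-z_m$. By (9), the vectors $u=a-\tau b$ and $v=b-\tau a$ lie in $K_m$. Since $u=(1-\tau)a+\tau(a-b)$, and similarly for $v$,
$$\max\{\|u\|,\|v\|\}\le D+\varepsilon<(1+\tau)\|a-b\|=\|u-v\|.$$
In particular $u,v\ne0$. Assume $\|u\|\le\|v\|$. The standard estimate for the angular distance (see [21]) gives
$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\ge\frac{\|u-v\|-(\|v\|-\|u\|)}{\|u\|}>1.$$
This contradicts $\Theta(K_m)\le1$. □

**Remark 19.** (i) The counterexamples in Theorems 15-17 do not depend on the closure in $\le^l_K$. Their values are singletons, or else are weak\* compact with weak\* closed cones, so all sets $f(y)+C(x)$ are closed. Their versions on $X=\mathbb N$ also have every continuity property assumed in [5].

(ii) One case is left open. For (lP) with compact values, Theorems 16 and 17 place the threshold for the class of all Banach spaces in $[2/3,1]$, but we have not determined it.

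## References

[1] D. Kuroiwa, On set-valued optimization, *Nonlinear Anal.*, 47, (2001), pp.1395-1400.

[2] W. Y. Zhang, S. J. Li, K. L. Teo, Well-posedness for set optimization problems, *Nonlinear Anal.*, 71, (2009), pp.3769-3778.

[3] C. Gutiérrez, E. Miglierina, E. Molho, V. Novo, Pointwise well-posedness in set optimization with cone proper sets, *Nonlinear Anal.*, 75, (2012), pp.1822-1833.

[4] X. J. Long, J. W. Peng, Generalized B-well-posedness for set optimization problems, *J. Optim. Theory Appl.*, 157, (2013), pp.612-623.

[5] D. N. Qu, C. Z. Cheng, *Well-posedness of l-set optimization problem under variable order structure*.

[6] M. M. Čoban, P. S. Kenderov, J. P. Revalski, Generic well-posedness of optimization problems in topological spaces, *Mathematika*, 36, (1989), pp.301-324.

[7] R. Deville, G. Godefroy, V. Zizler, A smooth variational principle with applications to Hamilton-Jacobi equations in infinite dimensions, *J. Funct. Anal.*, 111, (1993), pp.197-212.

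[8] C. Finet, L. Quarta, C. Troestler, Vector-valued variational principles, *Nonlinear Anal.*, 52, (2003), pp.197-218.

[9] M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361.

[10] A. J. Zaslavski, Generic well-posedness for a class of equilibrium problems, *J. Inequal. Appl.*, (2008), Article ID 581917.

[11] D. Gaumont, D. Kamburova, J. P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289.

[12] T. Q. Bao, B. S. Mordukhovich, A. Soubeyran, C. Tammer, Vector optimization with domination structures: variational principles and applications, arXiv:2102.08195.

[13] M. Durea, C. Günther, R. Strugariu, C. Tammer, Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure, arXiv:2503.06681.

[14] A. Iusem, A. Seeger, Searching for critical angles in a convex cone, *Math. Program.*, 120, (2009), pp.3-25.

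[15] P. Erdős, Z. Füredi, The greatest angle among n points in the d-dimensional Euclidean space, *Ann. Discrete Math.*, 17, (1983), pp.275-283.

[16] E. Glakousakis, S. Mercourakis, Antipodal sets in infinite dimensional Banach spaces, arXiv:1801.02002.

[17] H. Topalova, N. Zlateva, Perturbation method in Orlicz sequence spaces, arXiv:2304.11647.

[18] H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.*, 3, (1952), pp.165-169.

[19] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.*, 13, (1972), pp.281-288.

[20] J. J. Schäffer, *Geometry of Spheres in Normed Spaces*, Marcel Dekker, New York, 1976.

[21] L. Maligranda, Simple norm inequalities, *Amer. Math. Monthly*, 113, (2006), pp.256-260.
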